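\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Fluid Limit\\ in the Super-Scalable P2P Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the peer-to-peer model of Baccelli, Mathieu, Norros and Varloot, peers arrive as a Poisson process and serve each other at rate $C/r$ within a range $R$. The fluid limit theorem says that, when peers have many neighbors, the mean latency is asymptotic to its fluid value and exponential file sizes give asymptotically exponential latencies.

We give a short proof, which compares each peer with a copy that downloads the same file at constant speed. It gives an explicit error bound for every translation-invariant steady state, on the plane or on a torus of side larger than $2R$, with i.i.d.\ file sizes of finite mean. The convergence extends to any fixed integrable rate function that is bounded away from zero at short distances.
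\end{abstract}

\section{Introduction}

In most models of Peer-to-Peer (P2P) file sharing, each peer brings a fixed capacity, and the download time does not depend on the load. Baccelli, Mathieu, Norros and Varloot~\cite{bmnv} studied what happens when capacity is attached to pairs of peers. In their basic model, peers arrive at rate $\lambda$ per unit area, two peers at distance $r\le R$ serve each other at rate $C/r$, and a peer leaves once it has received an exponential amount of data with mean $F$. Treating the peers as a uniform fluid predicts a mean latency $W_f$ and a number of neighbors $N_f$ given by
\[
W_f=\sqrt{\frac{F}{2\pi CR\lambda}},\qquad N_f=\pi R^2\lambda W_f .
\]
The decay of $W_f$ with $\lambda$ is called \emph{super-scalability}.

The main theorem of~\cite{bmnv}, Theorem~2 there, justifies this prediction. Let $W_o$ be the true mean latency. As $N_f\to\infty$, the ratio $M=W_o/W_f$ tends to $1$ and the latency becomes exponential. Theorem~1 there adds that $M\ge1$. The difficulty is that the steady state is not explicit and the dynamics is not monotone: an extra peer shortens the stay of its neighbors, which lengthens the stay of theirs.

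\subsection{Contributions}

{\bf A direct comparison.} We run the real system next to a fluid system in which the same peers download the same files at constant speed. Some peers are then late on their fluid copy, and others are ahead of it. By symmetry of the rates, the traffic inside these two groups is at most the mean deviation of an explicit Poisson sum. A group with little internal traffic is sparse, and both claims of the theorem follow (Section~\ref{sec:limit}). We need no tightness, no limiting equation, no Markov property and no preliminary estimate of the fluctuations of the real system.

{\bf A stronger statement.} For the basic model, the proof bounds the $L^1$ distance between the rescaled latency and the rescaled file size by $O((\ln N_f/N_f)^{1/4})$. This holds in every translation-invariant steady state, on the plane or on any torus of side larger than $2R$, and for any size distribution with finite mean. Section~\ref{sec:ext} treats integrable rate functions bounded away from zero near the origin, and domains with a negligible boundary.

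\subsection{Related Work}

{\bf The fluid limit.} The argument outlined in~\cite{bmnv} is that the rate at a given point has weak and slow fluctuations, and so is nearly constant during a download. The companion report~\cite{report} works on the torus, describes the same route, and calls the corresponding appendix a sketch of proof. Our comparison is with that description; we know of no complete earlier proof. Large-population limits of related competition models have been obtained by tightness and martingale methods~\cite{fm}, on finite time intervals.

{\bf Coupling.} Baccelli, Mathieu and Norros~\cite{bmn} construct the stationary regime in $\R^d$ for exponential sizes and bounded, non-increasing, integrable rate functions. They couple two copies of the real dynamics with different initial states, and sort the points into regular points, zombies and antizombies. Our three classes of peers are theirs, and their argument also exploits the symmetry between a regular point and a special one. What differs here is that the second system is the fluid one and that the coupling goes through the file sizes. Our lower bound on the traffic inside a group is an elementary case of the superstability estimates of statistical mechanics~\cite{ruelle}.

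{\bf Repulsion.} The bound $M\ge1$ follows from the repulsion property and the balance equation for pairs in~\cite{report,bmn}. We include a short version of that argument for completeness and claim no new idea there. The proof of the limit does not use it.

\section{The Comparison on a Toy Example}

This section only illustrates the idea. Suppose that peers arrive at total rate $\lambda$ and that any two of them serve each other at rate $U$. Put $N=\sqrt{\lambda F/U}$, and give each peer a fluid copy that downloads at rate $UN$. In steady state, let $b$ count the peers present in both systems, $l$ those present only in the real one, and $a$ those present only in the fluid one. The fluid population $n=a+b$ is Poisson with mean $N$.

When one copy of a peer finishes, the other still has to download the lag that it has built up. Lag is thus absorbed no faster, on average, than it is created:
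\[
\E\big[\,l(b+l-1)+aN\,\big]\le \E\big[\,b\,|b+l-1-N|\,\big].
\]
With $e=|n-1-N|$, we have $N\ge a+b-1-e$ and $|b+l-1-N|\le l+a+e$. The terms $bl$ and $ba$ cancel, leaving
\[
\E\big[\,l(l-1)+a(a-1)\,\big]\le\E[ne]\le N^{3/2}.
\]
So on average only $O(N^{3/4})$ peers, out of about $N$, distinguish the two systems. The spatial proof is the same computation.

\section{The Network Limited Model}

{\bf Domain.} The domain $D$, with distance $d$, is the Euclidean plane or a flat square torus of side larger than $2R$. The area of a set $Q$ is written $|Q|$.

{\bf Arrivals and files.} Peer $p$ arrives at position $x_p$ at time $t_p$. The points $(x_p,t_p)$ form a Poisson process of intensity $\lambda$ on $D\times\R$. The file sizes $F_p>0$ are i.i.d., independent of the arrivals, with mean $F<\infty$.

{\bf Rates.} Two distinct peers that are both present serve each other at rate $f_{pq}=f(d(x_p,x_q))$, and we set $f_{pp}=0$. In the basic model, the rate function and its integral over $D$ are
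\[
f(r)=\frac Cr\,1_{r\le R},\qquad \gamma=2\pi\int_0^R rf(r)\,dr=2\pi CR .
\]
If $X=(X_t)$ is a time-dependent set of peers, the rate that it offers to $p$ is
\[
\mu^X_p(t)=\sum_{q\in X_t}f_{pq}.
\]

{\bf Departures.} Let $W_p$ be the latency of $p$. The set of peers present at time $t$ is $\Phi_t=\{p: t_p\le t<t_p+W_p\}$. A peer leaves when its download is complete, so that
\begin{equation}\label{eq:file}
\int_{t_p}^{t_p+W_p}\mu^\Phi_p(t)\,dt=F_p .
\end{equation}

\section{Analysis of the Basic Model}

\subsection{Steady State}

By a \emph{steady state} we mean a family of finite latencies that satisfies~\eqref{eq:file}, and such that the law of the marked process $(x_p,t_p,F_p,W_p)_p$ is invariant under translations of $D\times\R$. On a torus, invariance in time is enough, because a uniform random shift in space does not change the latencies.

The stationary regime studied in~\cite{bmnv} is of this kind. Its existence is a separate result (Proposition~1 there). Our theorems apply to each steady state, and assume neither uniqueness, nor ergodicity, nor finite moments.

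Let $\E_0$ denote the Palm expectation for a typical arriving peer $p$, and let $W_o=\E_0W_p$. All the quantities below are nonnegative and are defined without reference to an origin of space or time. For such a quantity $h_p(t)$ and such a set $X$, put
\[
[h]_X=\frac1{|Q|}\,\E\sum_{p\in X_0,\ x_p\in Q}h_p(0),
\]
where $Q\subset D$ is any set of finite positive area. Thus $\beta_X=[1]_X$ is the density of $X$, and
\[
\tr XY=[\mu^Y]_X
\]
is the traffic from $Y$ to $X$ per unit area.

We use two standard consequences of Campbell's theorem~\cite[Ch.~13]{dvj}, both valid in $[0,\infty]$. They are Little's law and the mass transport principle:
\begin{align}
[h]_X&=\lambda\,\E_0\int_{\{t:\,p\in X_t\}}h_p(t)\,dt,\label{eq:little}\\
\E_0\sum_q m(p,q)&=\E_0\sum_q m(q,p).\label{eq:mt}
\end{align}
Taking $m(p,q)=f_{pq}\int 1_{p\in X_t,\,q\in Y_t}\,dt$ gives
\begin{equation}\label{eq:sym}
\tr XY=\tr YX .
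\end{equation}
On a torus, with $Q=D$, this is just an exchange of two finite sums. From~\eqref{eq:little} and~\eqref{eq:file} we also get
\begin{equation}\label{eq:real}
\beta_\Phi=\lambda W_o,\qquad \tr\Phi\Phi=\lambda F .
\end{equation}

\subsection{Fluid System}

The fluid density, rate and latency of~\cite{bmnv} are
\[
\beta_f=\sqrt{\frac{\lambda F}{\gamma}},\qquad \mu_f=\gamma\beta_f,\qquad W_f=\frac F{\mu_f}=\frac{\beta_f}{\lambda}.
\]
Thus $N_f=\pi R^2\beta_f$ and $M=W_o/W_f=\beta_\Phi/\beta_f$.

Give each peer $p$ a \emph{fluid copy}, which has the same position, arrival time and file, and downloads at the constant rate $\mu_f$. The copies present at time $t$ form the set
\[
\Psi_t=\{p: t_p\le t<t_p+F_p/\mu_f\}.
\]
Since $\Psi_0$ is an independent thinning of the arrivals, its positions form a Poisson process of intensity $\lambda F/\mu_f=\beta_f$.

We need two facts about such a process $\Pi$~\cite[Ch.~4]{lp}. First, a sum $\sum_{y\in\Pi}g(y)$ has mean $\beta_f\int g$ and variance $\beta_f\int g^2$. Second, seen from a typical point, the other points have the law of $\Pi$ (Slivnyak--Mecke). Define
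\[
e_p(t)=|\mu_p^\Psi(t)-\mu_f|,\qquad
\delta=\E\Big|\frac1{\mu_f}\sum_{y\in\Pi}f(d(0,y))-1\Big| .
\]
Then
\begin{equation}\label{eq:fluid}
\tr\Psi\Psi=\gamma\beta_f^2,\qquad [e]_\Psi=\gamma\beta_f^2\,\delta .
\end{equation}

\subsection{Fluid as a Bound}

In this subsection only, file sizes are exponential and $\Phi$ is the birth and death process of~\cite{bmnv}. That is, given the past of $\Phi$, peers arrive with intensity $\lambda$, and they leave one at a time, peer $p$ at rate $\mu^\Phi_p/F$.

\begin{thm}[Fluid as a bound]\label{thm:bound}
With exponential file sizes, every steady state of the birth and death process has $M\ge1$.
\end{thm}

\begin{IEEEproof}
For each pair $\{p,q\}$ whose stays overlap, send a mass $f_{pq}$ from the member that arrives last to the member that leaves first, which may be the same peer. Each peer sends its rate at arrival and receives its rate just before departure.

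Poisson arrivals see the stationary configuration, so the mass sent per unit area and time is $\lambda\gamma\beta_\Phi$. A peer with rate $\mu$ leaves at rate $\mu/F$, so the mass received per unit area and time is $[(\mu^\Phi)^2]_\Phi/F$. The two are equal by~\eqref{eq:mt}. By~\eqref{eq:real} and the Cauchy--Schwarz inequality,
\[
(\lambda F)^2=[\mu^\Phi]_\Phi^2\le\beta_\Phi\,[(\mu^\Phi)^2]_\Phi=\lambda F\gamma\,\beta_\Phi^2 .
\]
Hence $\beta_\Phi\ge\beta_f$.
\end{IEEEproof}

\subsection{Fluid as a Limit}\label{sec:limit}

\begin{thm}[Fluid as a limit]\label{thm:limit}
Consider the basic model on the plane or on a torus of side larger than $2R$, with i.i.d.\ file sizes of finite mean. If $N_f\ge1$, every steady state satisfies
\begin{equation}\label{eq:main}
\E_0\Big|\frac{W_p}{W_f}-\frac{F_p}{F}\Big|
\le\frac8{N_f}+4\bigg(\sqrt{\frac{\ln N_f}{2N_f}}+\frac2{N_f}\bigg)^{1/2}.
\end{equation}
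In particular, $M\to1$ as $N_f\to\infty$. If the sizes are exponential, $W_p/W_f$ converges weakly to the exponential law of mean $1$.
\end{thm}

\begin{IEEEproof}
Sort the peers into those present in \emph{both} systems, those that are \emph{late} on their copy, and those that are \emph{ahead} of it:
\[
B=\Phi\cap\Psi,\qquad L=\Phi\setminus\Psi,\qquad A=\Psi\setminus\Phi .
\]
Peer $p$ spends a time $|W_p-F_p/\mu_f|$ in $L\cup A$. By~\eqref{eq:little}, the left side of~\eqref{eq:main} therefore equals $(\beta_L+\beta_A)/\beta_f$.

{\bf Step 1: one peer.} When $p$ leaves $B$, one of its two versions has received exactly $F_p$. What the other still has to receive is the difference between the two amounts received so far. Hence
\begin{multline}\label{eq:lag}
\int_{p\in L_t}\mu_p^\Phi(t)\,dt+\int_{p\in A_t}\mu_f\,dt\\
=\Big|\int_{p\in B_t}(\mu_p^\Phi(t)-\mu_f)\,dt\Big| .
\end{multline}
Moving the absolute value inside and applying~\eqref{eq:little}, we get
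\begin{equation}\label{eq:balance}
[\mu^\Phi]_L+[\mu_f]_A\le\big[\,|\mu^\Phi-\mu_f|\,\big]_B .
\end{equation}

{\bf Step 2: cancellation.} We have $\mu^\Phi=\mu^B+\mu^L$ and $\mu^\Psi=\mu^B+\mu^A$. By the definition of $e$,
\[
\mu_f+e\ge\mu^B+\mu^A,\qquad |\mu^\Phi-\mu_f|\le\mu^L+\mu^A+e .
\]
Add $[e]_A$ to both sides of~\eqref{eq:balance} and substitute:
\begin{multline*}
\tr LB+\tr LL+\tr AB+\tr AA\\
\le\tr BL+\tr BA+[e]_\Psi .
\end{multline*}
The terms that contain $B$ are finite, as each is at most $\tr\Phi\Phi$ or $\tr\Psi\Psi$. They cancel by~\eqref{eq:sym}, and~\eqref{eq:fluid} gives
\begin{equation}\label{eq:key}
\tr LL+\tr AA\le[e]_\Psi=\gamma\beta_f^2\,\delta .
\end{equation}

{\bf Step 3: from traffic to density.} Let $Q$ be a disc of diameter $R$. Any two distinct peers in $Q$ have $f_{pq}\ge c$, where $c=C/R$. For $X=L$ or $X=A$, let $n$ be the number of peers of $X_0$ in $Q$. Then
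\[
|Q|\,\tr XX\ge c\,\E[n(n-1)].
\]
So $\E n=\beta_X|Q|$ is finite. By Jensen's inequality, $\E[n(n-1)]\ge(\E n-1)^2$ whenever $\E n\ge1$. In all cases,
\[
\beta_X\le\frac1{|Q|}+\sqrt{\frac{\tr XX}{c\,|Q|}} .
\]
Add the two bounds, and use $\sqrt u+\sqrt v\le\sqrt{2(u+v)}$ with~\eqref{eq:key}:
\begin{equation}\label{eq:general}
\frac{\beta_L+\beta_A}{\beta_f}\le\frac2{\beta_f|Q|}+\sqrt{\frac{2\gamma\,\delta}{c\,|Q|}} .
\end{equation}
Since $|Q|=\pi R^2/4$, the right side is $8/N_f+4\sqrt\delta$.

{\bf Step 4: the Poisson sum.} Write $f=g_1+g_2$ with $g_1,g_2\ge0$. Bound the mean absolute deviation of the sum of $g_1$ by its standard deviation, and that of the sum of $g_2$ by twice its mean. With norms taken on $D$, this gives
\begin{equation}\label{eq:delta}
\delta\le\frac{\|g_1\|_2}{\gamma\sqrt{\beta_f}}+\frac{2\|g_2\|_1}{\gamma}.
\end{equation}
Take $g_2(r)=f(r)1_{r\le R/N_f}$. Then $\|g_2\|_1=\gamma/N_f$ and $\|g_1\|_2^2=2\pi C^2\ln N_f$, so
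\[
\delta\le\sqrt{\frac{\ln N_f}{2N_f}}+\frac2{N_f}.
\]
This proves~\eqref{eq:main}. The last two claims follow because $F_p/F$ has mean $1$, and is exponential when the sizes are.
\end{IEEEproof}

\begin{rem}
Equivalently, the real configuration differs from a Poisson process of intensity $\beta_f$ by a set of density $o(\beta_f)$. This agrees with the simulations reported in~\cite{bmnv}.
\end{rem}

\section{Extensions of the Argument}\label{sec:ext}

\subsection{Other Rate Functions}

Let $f\ge0$ be any measurable function that vanishes beyond $R$ and has $0<\gamma<\infty$. On the plane we allow $R=\infty$. The proof of Theorem~\ref{thm:bound} is unchanged. The limit needs one assumption.

\begin{thm}\label{thm:f}
Fix such an $f$, and assume that $f\ge c$ on $(0,r_0]$ for some $c,r_0>0$. As $\beta_f\to\infty$,
\[
\E_0\Big|\frac{W_p}{W_f}-\frac{F_p}{F}\Big|\longrightarrow0,
\]
uniformly over the steady state, the size distribution with finite mean, and the domain (the plane or a torus of side larger than $2R$).
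\end{thm}

\begin{IEEEproof}
Steps 1 and 2 do not use the form of $f$. Step 3, with a disc $Q$ of diameter $r_0$, gives~\eqref{eq:general}. Taking $g_1=\min(f,k)$ in~\eqref{eq:delta} gives
\[
\delta\le\sqrt{\frac k{\gamma\beta_f}}+\frac2\gamma\,\|(f-k)^+\|_1 .
\]
Let $\beta_f\to\infty$ and then $k\to\infty$.
\end{IEEEproof}

Every non-increasing $f$ with $0<\gamma<\infty$ satisfies the assumption. This covers the TCP, UDP and wireless rate functions listed in Table~II of~\cite{bmnv}.

\subsection{Domains with a Boundary}

Consider the basic model on a bounded domain $D\subset\R^2$. A steady state is now invariant in time only, densities are averages over $D$, and $\gamma$, $\beta_f$ and $\delta$ keep their planar values.

In the proof of Theorem~\ref{thm:bound}, the mass sent is now at most $\lambda\gamma\beta_\Phi$, so $M\ge1$ still holds for exponential sizes. If $D$ has diameter at most $R/4$, that mass is at most $\lambda\gamma\beta_\Phi/4$, and $M\ge2$ at every load. The limit theorem therefore requires a condition on the domain.

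Let $\kappa$ be the fraction of $D$ that lies within distance $R$ of its complement, and partition $D$ into $k$ sets of diameter at most $R$. Steps 1 and 2 apply as before. The missing neighbors lower the mean Poisson sum by at most $\mu_f$, and only in the boundary layer, so $[e]_\Psi\le\gamma\beta_f^2(\delta+\kappa)$. In Step 3, the counts $n_i$ in the $k$ sets, with total $n$, satisfy
\[
\sum_i n_i(n_i-1)\ge n^2/k-n .
\]
Hence~\eqref{eq:general} holds with $|D|/k$ in place of $|Q|$ and $\delta+\kappa$ in place of $\delta$.

For a square of side $\ell\ge R$, we have $\kappa\le4R/\ell$ and can take $|D|/k\ge R^2/6$. Both limits in Theorem~\ref{thm:limit} thus hold when $N_f$ and $\ell/R$ tend to infinity, at any relative speed.

\section{Conclusion}

In every steady state of the basic model, on the plane or on a torus of side larger than $2R$, the mean latency satisfies
\[
W_o=\sqrt{\frac F{\lambda\gamma}}\,\bigg(1+O\Big(\Big(\frac{\ln N_f}{N_f}\Big)^{1/4}\Big)\bigg)
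\]
as $N_f\to\infty$. The proof uses three features of the model: (1) service is symmetric, which cancels the exchanges with the peers common to both systems; (2) nearby peers serve each other, which turns a bound on traffic into a bound on density; (3) the fluid system is Poisson, which makes the remaining error explicit.

We do not claim that the exponent $1/4$ is sharp. We have not treated the limit for rate functions that vanish near the origin, the bound $M\ge1$ for non-exponential sizes, or the existence of steady states beyond the cases settled in~\cite{bmnv,bmn}.

\end{document}
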